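\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionstar}{Assumption 3*}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Cluster-Robust Inference for Linear Regression Models\\ with Many Arbitrary Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing consistency results for cluster-robust standard errors with many controls restrict the design, typically through leverage or through the inverse of a large matrix built from the controls. We give a procedure that needs no such restriction. It reweights least squares by an explicit finite recursion and applies the variance formula of D'Adamo (2018) to the new weights. The variance estimator is consistent, and Wald inference is asymptotically exact when the error covariance is nondegenerate. The regressors of interest may depend on the controls nonlinearly, the nuisance coefficients are unrestricted, and clusters may grow. Under D'Adamo's conditions the procedure returns OLS and his standard errors. Without them a departure from OLS can be unavoidable: we exhibit a design in which the variance of OLS has no consistent estimator, and in which our estimator has the smallest variance among all regular, asymptotically normal estimators that admit a consistent standard error.
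\end{abstract}

\section{Introduction}

Applied researchers routinely cluster their standard errors, often in regressions with a long list of controls. The usual target is the coefficient $\beta\in\R^d$ in
\begin{equation}\label{model}
y=X\beta+W\gamma_n+u,
\end{equation}
where $y$ is an $n$-vector, $d$ is fixed, $W$ has $K_n$ columns, and the errors are independent across clusters. When $K_n$ is proportional to $n$, the variance estimator of Liang and Zeger (1986) is generally inconsistent.

D'Adamo (2018) corrects that estimator, extending the work of Cattaneo, Jansson and Newey (2018) on independent errors. His correction inverts a matrix $\cM$ that depends on $W$ and has one row for each within-cluster pair of observations. His main result, Theorem 3, gives consistency for bounded clusters under sampling and moment assumptions and two further conditions: $\cM$ is invertible, and its inverse has bounded absolute row sums. He reports that diagonal dominance, the available sufficient condition for these, fails in all of his simulations.

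This paper removes both conditions and puts no other condition on the controls in their place. We choose the weights of the point estimator so that its variance can be estimated. The weights come from a recursion that starts at OLS and stops once an observable measure of the noise in the variance formula is small. We prove three things about it.
\begin{enumerate}
\item The variance formula is consistent for the reweighted estimator under D'Adamo's sampling and moment assumptions alone, and the estimator is $\sqrt n$-consistent. His assumption that no residualized regressor value is influential can be dropped too. With weak within-cluster dependence, the largest cluster may be of any size $o(n)$ (Theorem \ref{thm:main}).
\item When his two conditions hold, the recursion stops at OLS with probability tending to one, so his theorem is a special case (Corollary \ref{cor:source}).
\item Under homoskedasticity the reweighted estimator is asymptotically at least as precise as an infeasible instrumental variables estimator that knows $\E[X|W]$. No regular, asymptotically normal estimator with a consistent standard error can improve on this guarantee in all designs (Corollary \ref{cor:eff} and Theorem \ref{thm:lower}).
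\end{enumerate}

These findings add to the literature on unbiased variance estimation that goes back to Hartley, Rao and Kiefer (1969) and Rao (1970). The closest recent work is Jing and Mikusheva (2026). They show that with a pseudo-inverse of $\cM$ the formula exists and is unbiased in every design, and we use it in that form. They prove consistency when the OLS weights are dispersed and the nonzero eigenvalues of $\cM$ are bounded away from zero, and they verify the eigenvalue bound for two-way fixed effects under local connectivity conditions. Chen (2026) studies a related minimum-norm estimator under high-level conditions on its defining linear system. Both papers allow growing clusters, and the first also covers multi-way clustering, which we do not. Both condition on $X$. We use instead, as D'Adamo does, that $X$ has some variation that is independent across clusters.

A second line of work uses leave-out estimators; see Kline, Saggio and S{\o}lvsten (2020), Jochmans (2022), Anatolyev and Ng (2026) and Koles\'ar, Min, Wang and Zhang (2026). These need the leave-out regressions to exist, and their precision depends on the size of $W\gamma_n$. Our procedure is invariant to $\gamma_n$. The jackknife of Hansen (2025) applies to general designs, but its guarantee is that the variance is not underestimated on average.

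The idea of giving up OLS to obtain an estimable variance appears in Verdier (2020) for two-way fixed effects. Constraining the weights of a linear estimator to secure normality is also familiar (e.g.\ Javanmard and Montanari, 2014). Our recursion borrows the energy-decrement argument of Frieze and Kannan (1999) and resembles the filtering methods of Diakonikolas et al.\ (2019). The rearrangement of indices in Lemma \ref{lem:key} is a device used for quartic forms by Hopkins, Shi and Steurer (2015). To our knowledge the recursion, its validity for arbitrary controls, and the matching lower bound are new.

Section 2 sets out the framework, Section 3 the assumptions and Section 4 the results. Section 5 concludes. The Appendix allows for misspecification bias and contains all proofs.

\section{Framework and Motivation}

The observations are partitioned into known, non-random clusters of sizes $n_1,\dots,n_G$. We write $i\sim j$ when $i$ and $j$ share a cluster, including $i=j$. Let $M$ be the orthogonal projection off the columns of $W$, and set
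\[
m=\operatorname{rank}M,\qquad \bar n=\max_g n_g,\qquad L=\sum_g n_g^2,\qquad \eta_n=\sqrt L/m.
\]
For a matrix $A$ with $n$ rows, $A_{i\cdot}$ is a row, $A_{\cdot j}$ is a column, and $A_g$ is the block of rows in cluster $g$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $\preceq$ is the positive semidefinite order.

Let $\cM$ be the $L\times L$ matrix with entries $\cM_{ij,kl}=M_{ik}M_{jl}$ for $i\sim j$ and $k\sim l$, and let $\kappa=\cM^+$ be its Moore--Penrose inverse. Given an $n\times d$ matrix of weights $A=MA$ computed from $(X,W)$, define
\begin{equation}\label{est}
\check\beta=(A'X)^{-1}A'y,\qquad \check\Gamma=A'X/m,\qquad \check u=M(y-X\check\beta),
\end{equation}
\begin{equation}\label{var}
\check\Sigma=\frac1m\sum_{i\sim j}\sum_{k\sim l}\kappa_{ij,kl}\,A_{i\cdot}'A_{j\cdot}\,\check u_k\check u_l .
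\end{equation}
The target of $\check\Sigma$ is $\Sigma_n=A'\Omega A/m$, where $\Omega$ is the conditional covariance matrix of the errors. The choice $A=\hat V:=MX$ gives OLS. If $\cM$ is invertible, \eqref{var} is then D'Adamo's estimator $\hat\Sigma^{\mathtt{CR}}_n$, except that we divide by $m$ where he divides by $n$. The factor cancels in Wald statistics.

\begin{example}[Sparse fixed effects]
Suppose that $W$ contains worker and firm dummies and that errors are clustered by worker. Then $\cM$ is singular, and leverage can be close to or equal to one at firms with few movers. If $X$ is a binary treatment, its conditional mean is usually not additive in the two sets of effects. Our results allow all of these features and need no condition on how firms are connected.
\end{example}

\begin{example}[A paired design]\label{ex:pair}
Let $d=1$ and $n=2m$ with $m\ge3$, and let each observation be its own cluster. With $\iota\in\R^m$ the vector of ones, let the columns of $W$ be an orthonormal basis of
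\[
\{(\alpha,\alpha):\alpha\in\R^m,\ \iota'\alpha=0\}\oplus\operatorname{span}\{(0,\iota)\}.
\]
Fix $\mu\ne0$. For an unknown $\theta\in[-\frac12,\frac12]$, let
\[
X=\mu\,(\iota,0)+V,\qquad V\sim\cN(0,I_n),\qquad u\sim\cN(0,I_n+\theta\Delta),\qquad \Delta=\operatorname{diag}(I_m,-I_m),
\]
with $u$ independent of $V$. Here $K_n/n=\frac12$, every leverage $1-M_{ii}$ equals $\frac12\pm\frac1n$, and D'Adamo's Assumptions 1--3 hold. Yet Theorem \ref{thm:lower} shows that no statistic consistently estimates the variance of OLS. A result for all designs therefore has to allow $A\ne\hat V$.
\end{example}

\section{Assumptions}

Let $\cW$ be a $\sigma$-field for which $W$ is measurable. It may also contain unobserved variables. Let $\cF$ be generated by $\cW$ and $X$, and define
\[
U=u-\E[u|\cF],\qquad \Omega=\E[UU'|\cF],\qquad V=X-\E[X|\cW],
\]
\[
\tilde V=MV,\qquad \tilde Q=M\,\E[X|\cW],\qquad \hat\Gamma=\hat V'\hat V/m,\qquad\tilde\Gamma=\tilde V'\tilde V/m.
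\]
Thus $\hat V=\tilde V+\tilde Q$, where $\tilde Q$ is the part of the mean of $X$ that is not linear in the controls. Moments and within-cluster dependence are measured by the nonnegative variables $\mathcal C_U$ and $\mathcal C_V$ given by
\begin{align*}
\mathcal C_U^2&=\max_g\sup_{\|b\|=1}\E[(b'U_g)^4|\cF],\\
\mathcal C_V^2&=\max_g\sup_{\|c\|=1}\Big\{\big\|\Var[V_gc|\cW]\big\|^2+\sup_{\|C\|_F=1}\Var[c'V_g'CV_gc|\cW]\Big\}.
\end{align*}

\begin{assumption}
Given $\cW$, the pairs $(U_g,X_g)$ are independent across clusters.
\end{assumption}

\begin{assumption}
There are non-random sequences $\lambda_U,\lambda_V\ge1$ such that $\mathcal C_U=O_p(\lambda_U)$, $\mathcal C_V=O_p(\lambda_V)$ and $\lambda_U^2\lambda_V\eta_n=o_p(1)$.
\end{assumption}

\begin{assumption}
(i) $\E[\hat\Gamma|\cW]=O_p(1)$ and $\E[\tilde\Gamma|\cW]^{-1}=O_p(1)$. (ii) $\E[u|\cF]=0$.
\end{assumption}

To interpret these, suppose that $\limsup K_n/n<1$ and that the entries of $U$ and $V$ have bounded conditional fourth moments. Then $\eta_n^2=O(\bar n/n)$, and Assumption 2 holds in each of the following cases.
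\begin{itemize}
\item Clusters are bounded. One can take $\lambda_U=\lambda_V=1$.
\item Dependence is weak and $\bar n/n\to0$. By weak we mean that, conditionally, $U_g$ and $\operatorname{vec}V_g$ are linear transformations, with bounded spectral norm, of independent centered variables with bounded fourth moments. Stable autoregressions are an example. Again $\lambda_U=\lambda_V=1$.
\item Dependence within clusters is unrestricted and $\bar n^7/n\to0$. One can take $\lambda_U=\lambda_V=\bar n$. We do not claim that this rate is sharp.
\end{itemize}
In the same setting, Assumption 3(i) holds for \emph{every} $W$ if the entries of $X$ have bounded second moments and the eigenvalues of $\Var[V_gc|\cW]$ are bounded away from zero, uniformly in $g$ and in unit vectors $c$. Indeed, $\|\hat V\|_F\le\|X\|_F$ and $c'\E[\tilde\Gamma|\cW]c=\tr(M\,\Var[Vc|\cW])/m$.

\begin{remark}
D'Adamo's Assumptions 1--3 imply ours. We do not impose his condition $\max_i\|\hat V_{i\cdot}\|=o_p(\sqrt n)$, and $\tilde Q$ may be of the same order as $\tilde V$. Appendix A weakens Assumption 3(ii) so as to cover his general Assumptions 1*--3* as well.
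\end{remark}

\section{Main Results}

We first describe the weights. Let
\[
\cH=\{MDM:\ D\in\R^{n\times n},\ D_{ij}=0\text{ unless }i\sim j\}.
\]
This space has dimension $\ell\le L$. Let $\Pi$ be the orthogonal projection onto $\cH$ for the Frobenius inner product. For $c\in\R^d$ and $a=Ac$, formula \eqref{var} reads
\begin{equation}\label{quad}
c'\check\Sigma c=\check u'\,\Pi(aa')\,\check u/m,
\end{equation}
by Lemma \ref{lem:alg}. The noise in a quadratic form is governed by its Frobenius norm, so we assess weights by
\[
\delta(A)=\sum_{j,k=1}^d\|\Pi(A_{\cdot j}A_{\cdot k}')\|_F^2 .
\]
For an orthonormal basis $B_1,\dots,B_\ell$ of $\cH$, define $\Psi(C)=\sum_sB_sCB_s'$. This map does not depend on the basis, and it can be computed from $\kappa$:
\begin{equation}\label{psi}
\Psi(C)=M\Theta M,\qquad \Theta_{ik}=\sum_{j:\,j\sim i}\ \sum_{l:\,l\sim k}\kappa_{ij,kl}(MCM)_{jl}.
\end{equation}

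Fix a tolerance $\epsilon_n\in(0,1]$, which may depend on $(X,W)$, and put $Z=\hat V(\hat V'\hat V)^{-1/2}$. Writing $Z_t=H_t^{-1}Z$, define
\begin{equation}\label{rec}
H_0=I,\qquad H_1=I+L^{-1/2}\Psi(I),\qquad H_{t+1}=H_t+\Psi(Z_tZ_t')\quad(t\ge1),
\end{equation}
and set
\begin{equation}\label{weights}
J=\min\{t\ge0:\delta(Z_t)\le\epsilon_n\},\qquad A=H_J^{-1}\hat V .
\end{equation}
Each $H_t$ commutes with $M$, so $A=MA$. From now on $\check\beta$, $\check\Gamma$, $\check\Sigma$ and $\Sigma_n$ refer to these weights. The first theorem says that the recursion always stops.

\begin{theorem}\label{thm:stop}
If $\hat V$ has rank $d$, then $J\le1+d(d+1)/\epsilon_n$. Moreover, $J=0$ whenever $\|\kappa\|\pi_n\le\epsilon_n$, where $\pi_n=\sum_g\|Z_g\|_F^4$.
\end{theorem}

Stopping is not enough, because $\delta$ can also be made small by shrinking the weights to zero. Our main result shows that this does not happen, and that valid inference follows.

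\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--3 hold and that
\begin{equation}\label{tol}
\lambda_U^2\epsilon_n=o_p(1),\qquad \lambda_V\eta_n/\epsilon_n=o_p(1).
\end{equation}
Then:
\begin{enumerate}
\item[(a)] $\hat\Gamma\succeq\check\Gamma\succeq A'A/m\succeq\tilde\Gamma-o_p(1)I_d$, $\check\Gamma^{-1}=O_p(1)$, and $\check\beta-\beta=O_p(\sqrt{\lambda_U/m})$.
\item[(b)] $\check\Sigma=\Sigma_n+o_p(1)$.
\item[(c)] If $\Sigma_n^{-1}=O_p(1)$, which is the case whenever $\|\Omega^{-1}\|=O_p(1)$, then
\[
\check\Sigma^{-1/2}\,\check\Gamma\,\sqrt m\,(\check\beta-\beta)\overset d\to\cN(0,I_d).
\]
\end{enumerate}
\end{theorem}

Assumption 2 ensures that a tolerance satisfying \eqref{tol} exists. The choice $\epsilon_n=\min\{1,\eta_n^{2/3}\}$ works whenever $\max(\lambda_U,\lambda_V)^3\eta_n=o_p(1)$, and hence in all three cases of Section 3. The hypothesis in (c) is D'Adamo's nondegeneracy condition, applied to the weights actually used. Parts (a) and (b) do not need it.

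The idea of the proof is the following. The random component $\tilde V$ would give good weights in any design, because $\cH$ has dimension at most $L$ inside a space of dimension $m^2$. Any trouble comes from $\tilde Q$, which is unknown and has no structure that would let us estimate it. Each step of \eqref{rec} penalizes the directions that make $\delta(Z_t)$ large. The penalty that falls on $\tilde V$ obeys the identity
\[
\tr\big(\tilde V'\Psi(Z_tZ_t')\tilde V\big)=\tr\big(Z_t'\Psi(\tilde V\tilde V')Z_t\big).
\]
A single bound on the matrix $\Psi(\tilde V\tilde V')$ therefore controls every step, however $Z_t$ depends on $\tilde V$. As a result the recursion leaves $\tilde V$ almost intact.

\begin{corollary}\label{cor:source}
Suppose that Assumptions 1--3, or 1*--3*, of D'Adamo (2018) hold, and let $\epsilon_n=\min\{1,\eta_n^{2/3}+\pi_n^{1/2}\}$. Then the conclusions of Theorem \ref{thm:main} hold with $\lambda_U=1$. If also $\|\kappa\|=O_p(1)$, then $J=0$ with probability tending to one.
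\end{corollary}

The spectral norm of a symmetric matrix is at most its largest absolute row sum. Corollary \ref{cor:source} therefore contains D'Adamo's Theorems 3 and 3*. Boundedness of $\|\kappa\|$ is also the eigenvalue condition of Jing and Mikusheva (2026).

\begin{remark}
The matrix $\kappa$ is computed once. By \eqref{psi} and Lemma \ref{lem:alg}(c), each step then takes $O(L^2+n^3)$ operations. Since $\eta_n\ge n^{-1/2}$, either tolerance above requires at most $O(n^{1/3})$ steps.
\end{remark}

\subsection{The cost of reweighting}

Part (a) of Theorem \ref{thm:main} limits the loss of precision.

\begin{corollary}\label{cor:eff}
Under the conditions of Theorem \ref{thm:main},
$\check\Gamma^{-1}\Sigma_n\check\Gamma^{-1}\preceq(1+o_p(1))\,\|\Omega\|\,\tilde\Gamma^{-1}$.
\end{corollary}

When $\Omega=\sigma^2I$, the bound $\sigma^2\tilde\Gamma^{-1}$ is the asymptotic variance of the infeasible estimator that uses $\tilde V$ as an instrument. In Example \ref{ex:pair} with $\theta=0$ the bound tends to $1$, while OLS has asymptotic variance $1/(1+\mu^2)$. The last theorem shows that none of this gap can be recovered, even by nonlinear estimators.

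\begin{theorem}\label{thm:lower}
In Example \ref{ex:pair}, let $b_n$ and $s_n$ be any statistics, and write $\beta=h/\sqrt m$. Suppose that $s_n\overset p\to\omega(\theta)<\infty$ for every $h\in\R$, every $|\theta|\le\frac12$ and every sequence $\gamma_n$.
\begin{enumerate}
\item[(a)] The function $\omega$ is constant. In particular, the OLS score variance $\hat V'\Omega\hat V/m$, which converges in probability to $1+\mu^2(1+\theta)$, has no consistent estimator.
\item[(b)] If also $\sqrt m(b_n-\beta)\overset d\to\cN(0,\omega(\theta))$ for all such $h$, $\theta$ and $\gamma_n$, then $\omega\ge1$.
\item[(c)] If $\epsilon_n=o_p(1)$ and $\eta_n/\epsilon_n=o_p(1)$, then $b_n=\check\beta$ and $s_n=\check\Sigma/\check\Gamma^2$ satisfy both hypotheses with $\omega=1$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Asymptotically exact cluster-robust inference with many controls requires no condition on leverage or on the matrix inverted in the bias correction. Under standard moment and nondegeneracy conditions, it is enough that the regressors of interest have some variation that is independent across clusters, provided least squares is reweighted when necessary. The resulting loss of precision is bounded, and the bound is sharp.

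Our optimality result concerns the worst case, and other weights may be more precise in particular designs. The results on inference are asymptotic. We have not studied the choice of tolerance numerically, and this is the natural next step before applications.

\appendix
\section*{Appendix}

Section A gives the general setup and Section B states the technical lemmas. Section C proves the main results and Section D proves the lemmas. For a possibly random $r_n\ge0$, $O_p(r_n)$ denotes a quantity bounded by $r_nO_p(1)$ with probability approaching one (w.p.a.1), and likewise for $o_p(r_n)$. Conditional moment bounds are turned into such statements by Markov's inequality. The vectors $e_i$ are the standard basis of $\R^n$.

\section{Setup: general case}

Define $\tilde R=M\,\E[u|\cF]$, $\tilde r=M\,\E[u|\cW]$ and
\[
\tau_n=(\lambda_V+\|\tilde Q\|_F)\,\|\tilde r\|/\sqrt m .
\]
We prove Theorem \ref{thm:main} and Corollary \ref{cor:eff} with Assumption 3 replaced by the following weaker one.

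\begin{assumptionstar}
Assumption 3(i) holds, $\|\tilde R-\tilde r\|=o_p(1)$, and $\lambda_U\tau_n^2=o_p(1)$.
\end{assumptionstar}

D'Adamo's Assumptions 1*--3* include our Assumption 1, bounded clusters, conditional fourth moments that are uniformly $O_p(1)$, $\limsup K_n/n<1$, and the lower bound in Assumption 3(i). They thus give Assumption 2 with $\lambda_U=\lambda_V=1$ and $\eta_n=O(n^{-1/2})$. They also require
\[
\chi_n=O(1),\qquad \varrho_n+n(\varrho_n-\rho_n)+n\chi_n\varrho_n=o(1).
\]
Here $n\varrho_n=\E\|\E[u|\cF]\|^2$, $n\rho_n=\E\|\E[u|\cW]\|^2$, and $n\chi_n$ is the mean squared distance between $\E[X|\cW]$ and its population linear projection on the controls. Since $M$ is a contraction that annihilates $W$,
\[
\E\|\tilde Q\|_F^2\le n\chi_n,\qquad \E\|\tilde r\|^2\le n\varrho_n,\qquad \E\|\tilde R-\tilde r\|^2\le n(\varrho_n-\rho_n).
\]
Hence $\E[\hat\Gamma|\cW]=O_p(1)$ and $\tau_n^2=O_p(\varrho_n+n\chi_n\varrho_n)$, so Assumption 3* holds. His Assumptions 1--3 are the case $\varrho_n=0$.

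\section{Technical Lemmas}

The first two lemmas are deterministic. Lemma \ref{lem:alg} collects the algebra of $\Pi$ and $\Psi$.

\begin{lemma}\label{lem:alg}
Let $C,\bar C$ be $n\times n$ matrices and let $F,Y$ have $n$ rows.
\begin{enumerate}
\item[(a)] $\Pi(C)=\Pi(MCM)=M\Pi(C)M$ and $\Pi(C')=\Pi(C)'$. The within-cluster blocks of $\Pi(C)$ equal those of $MCM$.
\item[(b)] $\Psi$ preserves the order $\preceq$, $\Psi(C)=\Psi(MCM)=M\Psi(C)M$, and $\tr\Psi(I)=\ell$.
\item[(c)] $\tr(Y'\Psi(FF')Y)=\sum_{j,k}\|\Pi(Y_{\cdot j}F_{\cdot k}')\|_F^2=\tr(F'\Psi(YY')F)$. In particular, $\delta(F)=\tr(F'\Psi(FF')F)$ and $\Psi(FF')\preceq\|F\|_F^2I$.
\item[(d)] $\langle\Pi(C),\bar C\rangle=\sum_{i\sim j}\sum_{k\sim l}\kappa_{ij,kl}(MCM)_{ij}(M\bar CM)_{kl}$. Consequently \eqref{quad} and \eqref{psi} hold and $\check\Sigma$ is symmetric.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:rec} shows that the recursion makes progress at each step, and that it barely penalizes any $Y$ for which $\Psi(YY')$ is small.

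\begin{lemma}\label{lem:rec}
Let $\hat V$ have rank $d$ and put $p_t=\tr(Z'H_t^{-1}Z)$.
\begin{enumerate}
\item[(a)] For $t\ge1$, $0\le p_t\le d$ and $p_t-p_{t+1}\ge\delta(Z_t)/(d+1)$. Hence $J\le1+d(d+1)/\epsilon_n$.
\item[(b)] Let $Y\in\R^{n\times d}$ and $0\le\zeta\le\epsilon_n/(40d^2)$ satisfy $\Psi(YY')\preceq\zeta H_1$ and $\tr(Y'(H_1-I)Y)\le\zeta$. Then
\[
\tr\big(Y'(H_J-I)Y\big)\le40d^2\,(\zeta/\epsilon_n)\,\|Z-Y\|_F^2 .
\]
\end{enumerate}
\end{lemma}

The remaining lemmas take Assumptions 1, 2 and 3* as given. Lemma \ref{lem:mom} contains standard moment bounds.

\begin{lemma}\label{lem:mom}
(a) Let $v=Vc$ for a fixed unit vector $c$. Then $\Omega_v=\E[vv'|\cW]$ is block diagonal, $\|\Omega_v\|\le\mathcal C_V$, and $\Var[v'Cv|\cW]\le2\mathcal C_V^2\|C\|_F^2$ for every $\cW$-measurable $C$.

(b) $\|\Omega\|\le\mathcal C_U$. If $B$ is symmetric and $\cF$-measurable, with within-cluster blocks of the form $b_gb_g'$, then $\Var[U'BU|\cF]\le2\mathcal C_U^2\|B\|_F^2$.

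(c) $\|\tilde V\|_F^2+\|\tilde Q\|_F^2=O_p(m)$ and $\tilde V'\tilde Q=o_p(m)$. The matrices $\hat\Gamma$, $\hat\Gamma^{-1}$ and $\tilde\Gamma^{-1}$ are $O_p(1)$.
\end{lemma}

Lemma \ref{lem:key} shows that, after rescaling, $\tilde V$ meets the hypotheses of Lemma \ref{lem:rec}(b) in every design.

\begin{lemma}\label{lem:key}
There is $\xi_n=O_p(\lambda_V\sqrt L)$ such that $\Psi(\tilde V\tilde V')\preceq\xi_nH_1$ and $\tr(\tilde V'(H_1-I)\tilde V)\le\xi_n$.
\end{lemma}

Lemma \ref{lem:weights} gives the resulting properties of the weights.

\begin{lemma}\label{lem:weights}
Under \eqref{tol}, $\tilde V'A=\tilde V'\tilde V+o_p(m)$. Moreover, w.p.a.1, $\|A-\tilde V\|_F\le2\|\tilde Q\|_F$ and
\begin{equation}\label{small}
\|\Pi(Acc'A')\|_F\le m\,(c'\hat\Gamma c)\sqrt{\epsilon_n}\qquad\text{for all }c\in\R^d.
\end{equation}
\end{lemma}

Lemma \ref{lem:bias} handles misspecification bias. It is not needed under Assumption 3(ii).

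\begin{lemma}\label{lem:bias}
Assume \eqref{tol}. For a fixed unit vector $c$, let $a=Ac$ and $B=\Pi(aa')/m$. Then $a'\tilde r/\sqrt m=O_p(\tau_n)$, $\|B\tilde r\|=O_p(\tau_n)$ and $\tilde r'B\tilde r=O_p(\tau_n^2)$.
\end{lemma}

\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thm:stop}}
The bound on $J$ is in Lemma \ref{lem:rec}(a). By Lemma \ref{lem:alg}(d),
\[
\|\Pi(Z_{\cdot j}Z_{\cdot k}')\|_F^2\le\|\kappa\|\sum_g\|(Z_g)_{\cdot j}\|^2\|(Z_g)_{\cdot k}\|^2 .
\]
Summing over $j,k$ gives $\delta(Z_0)\le\|\kappa\|\pi_n$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
By Lemma \ref{lem:mom}(c), $\hat V$ has rank $d$ w.p.a.1, and we work on that event.

\emph{Part (a).} We have $m\check\Gamma=\hat V'H_J^{-1}\hat V$ and $A'A=\hat V'H_J^{-2}\hat V$. Since $H_J\succeq I$, this gives $\hat\Gamma\succeq\check\Gamma\succeq A'A/m$. From $(A-\tilde V)'(A-\tilde V)\succeq0$ and Lemma \ref{lem:weights},
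\[
A'A\succeq A'\tilde V+\tilde V'A-\tilde V'\tilde V=\tilde V'\tilde V+o_p(m).
\]
Thus $(A'A/m)^{-1}$ and $\check\Gamma^{-1}$ are $O_p(1)$. Because $A'W=0$,
\begin{equation}\label{expand}
\check\Gamma\sqrt m(\check\beta-\beta)=\frac{A'U}{\sqrt m}+\frac{A'\tilde r}{\sqrt m}+\frac{A'(\tilde R-\tilde r)}{\sqrt m}=\frac{A'U}{\sqrt m}+o_p(1),
\end{equation}
by Lemma \ref{lem:bias}, Assumption 3* and $\|A\|_F=O_p(\sqrt m)$. Given $\cF$, the leading term has mean zero and variance $\Sigma_n=O_p(\lambda_U)$. This proves (a).

\emph{Part (b).} Both matrices are symmetric, so it suffices to consider $c'(\check\Sigma-\Sigma_n)c$ for a fixed unit vector $c$. Let $a=Ac$ and $B=\Pi(aa')/m$. By \eqref{small}, $\|B\|_F=O_p(\sqrt{\epsilon_n})$. By Lemma \ref{lem:alg}(a), $B=B'=MBM$, and its within-cluster blocks are $a_ga_g'/m$. As $\Omega$ is block diagonal, $\E[U'BU|\cF]=c'\Sigma_nc$. Lemma \ref{lem:mom}(b) then gives
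\[
U'BU=c'\Sigma_nc+O_p(\lambda_U\sqrt{\epsilon_n}).
\]
Next, $\check u=MU+\tilde r+\nu$, where $\nu=\tilde R-\tilde r-\hat V(\check\beta-\beta)$ has norm $O_p(\sqrt{\lambda_U})$ by (a). By \eqref{quad},
\[
c'\check\Sigma c-U'BU=\nu'B\nu+2\nu'BU+2(U+\nu)'B\tilde r+\tilde r'B\tilde r .
\]
Since $\E[\|BU\|^2|\cF]\le\mathcal C_U\|B\|_F^2$, the first two terms are $O_p(\lambda_U\sqrt{\epsilon_n})$. Since $\E[(U'B\tilde r)^2|\cF]\le\mathcal C_U\|B\tilde r\|^2$, Lemma \ref{lem:bias} shows that the third is $O_p(\sqrt{\lambda_U}\,\tau_n)$ and the fourth is $O_p(\tau_n^2)$. All are $o_p(1)$ by \eqref{tol} and Assumption 3*.

\emph{Part (c).} The inequality $\Sigma_n\succeq\lambda_{\min}(\Omega)A'A/m$ and part (a) give the stated sufficient condition. Now fix a unit vector $c_0$, and put $c=\Sigma_n^{-1/2}c_0=O_p(1)$ and $a=Ac$. Given $\cF$, the variables $a_g'U_g/\sqrt m$ are independent and centered, and their variances sum to one. By Lemma \ref{lem:alg}(a) and \eqref{small}, their fourth moments sum to at most
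\[
\mathcal C_U^2\sum_g\|a_g\|^4/m^2\le\mathcal C_U^2\|\Pi(aa')\|_F^2/m^2=O_p(\lambda_U^2\epsilon_n)=o_p(1).
\]
By Cauchy--Schwarz, the sum of their absolute third moments is also $o_p(1)$. The Berry--Esseen inequality, applied conditionally on $\cF$, together with bounded convergence and the Cram\'er--Wold device, yields $\Sigma_n^{-1/2}A'U/\sqrt m\overset d\to\cN(0,I_d)$.

By (b), $\check\Sigma$ is positive definite w.p.a.1 and $\check\Sigma^{-1}=O_p(1)$. The inequality $\|\check\Sigma^{1/2}-\Sigma_n^{1/2}\|\le\|\check\Sigma-\Sigma_n\|^{1/2}$ for positive semidefinite matrices then gives $\check\Sigma^{-1/2}\Sigma_n^{1/2}=I_d+o_p(1)$. Combining this with \eqref{expand} proves (c). \qed

\subsection{Proofs of Corollaries \ref{cor:source} and \ref{cor:eff}}
Under D'Adamo's assumptions, ours hold with $\lambda_U=\lambda_V=1$ by Section A. Since $\sum_g\|Z_g\|_F^2=d$, his condition $\max_i\|\hat V_{i\cdot}\|=o_p(\sqrt n)$ gives
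\[
\pi_n\le d\,\bar n\,\|\hat\Gamma^{-1}\|\max_i\|\hat V_{i\cdot}\|^2/m=o_p(1).
\]
So \eqref{tol} holds. If $\|\kappa\|=O_p(1)$, then $\|\kappa\|\pi_n\le\pi_n^{1/2}\le\epsilon_n$ w.p.a.1, and Theorem \ref{thm:stop} gives $J=0$. This proves Corollary \ref{cor:source}.

For Corollary \ref{cor:eff}, Theorem \ref{thm:main}(a) gives $\Sigma_n\preceq\|\Omega\|A'A/m\preceq\|\Omega\|\check\Gamma$ and, as $\tilde\Gamma^{-1}=O_p(1)$, also $\check\Gamma\succeq(1-o_p(1))\tilde\Gamma$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We use Le Cam's lemmas in the following form (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6). If $dP_n'/dP_n\overset d\to\Lambda$ under $P_n$ and $\E\Lambda=1$, then $P_n'$ is contiguous to $P_n$. If moreover $(T_n,dP_n'/dP_n)\overset d\to(T,\Lambda)$ under $P_n$, then $\E_{P_n'}f(T_n)\to\E[f(T)\Lambda]$ for all bounded continuous $f$.

\emph{Step 1: the residual space.} Put $f_1=(\iota,0)/\sqrt m$. The range of $M$ is spanned by $f_1$ and the vectors $(\alpha,-\alpha)$ with $\iota'\alpha=0$. The bilinear form of $\Delta$ vanishes on any two of the latter vectors, and on any one of them paired with $f_1$. Also $f_1'\Delta f_1=1$. Therefore
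\begin{equation}\label{rankone}
M\Delta M=f_1f_1'.
\end{equation}
Write $\hat V=\sqrt m(\mu_nf_1+\sigma_nf_2)$, where $\sigma_n>0$ and $f_2$ is a unit vector in the range of $M$ orthogonal to $f_1$. Then $\mu_n=\mu+f_1'V/\sqrt m\overset p\to\mu$, and $m\sigma_n^2$ is chi-squared with $m-1$ degrees of freedom, so $\sigma_n\overset p\to1$. It follows that $\hat V'\Omega\hat V/m=\sigma_n^2+\mu_n^2(1+\theta)$ has the stated limit.

\emph{Step 2: removing $\gamma_n$.} The hypotheses hold along every sequence $\gamma_n$, hence uniformly in $\gamma_n$. They therefore also hold when $\gamma_n\sim\cN(0,n^2I_m)$ independently of $(X,u)$. The data are equivalent to $(X,My,W'y)$, where $W'y=\gamma_n+W'(X\beta+u)$. Let $P_{h,\theta}$ be the law of $(X,My,\gamma_n)$. The total variation distance between $\cN(z,n^2I)$ and $\cN(0,n^2I)$ is at most $\|z\|/n$. Conditioning on $(X,u)$, the distance between $P_{h,\theta}$ and the law of the data is thus at most $\E\|X\beta+u\|/n=O(n^{-1/2})$. So the hypotheses remain true when the data are drawn from $P_{h,\theta}$.

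\emph{Step 3: part (a).} Under $P_{h,\theta}$ and given $X$, \eqref{rankone} shows that $My\sim\cN(h\hat V/\sqrt m,\ M+\theta f_1f_1')$. Let $S_j=f_j'My$ for $j=1,2$, and let $\phi_s$ be the $\cN(0,s)$ density. Then
\[
\frac{dP_{h,\theta}}{dP_{0,0}}=\frac{\phi_{1+\theta}(S_1-\mu_nh)\,\phi_1(S_2-\sigma_nh)}{\phi_1(S_1)\,\phi_1(S_2)} .
\]
Under $P_{0,0}$, $S=(S_1,S_2)$ is standard normal, and this ratio equals $\Lambda_{h,\theta}(S)+o_p(1)$, where $\Lambda_{h,\theta}$ is the same expression with $(\mu,1)$ in place of $(\mu_n,\sigma_n)$. As $\E\Lambda_{h,\theta}(S)=1$, $P_{h,\theta}$ is contiguous to $P_{0,0}$. Hence $s_n\overset p\to\omega(0)$ under $P_{h,\theta}$, and so $\omega(\theta)=\omega(0)=:\omega$.

\emph{Step 4: part (b).} By tightness, $(\sqrt m\,b_n,S)$ converges in law under $P_{0,0}$ along a subsequence. Call the limit $(T,S)$. Le Cam's lemmas give, for all $t,h\in\R$ and $|\theta|\le\frac12$,
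\[
\int\E[e^{\mathrm itT}|S=s]\,\phi_{1+\theta}(s_1-\mu h)\,\phi_1(s_2-h)\,ds=e^{\mathrm ith-\omega t^2/2}.
\]
The conditional expectation is bounded, so the left side extends to a holomorphic function of $1/(1+\theta)$ on the open right half-plane. It is constant on an interval, hence constant, and the identity holds for all $\theta>-1$.

Thus the conditional law of $T$ given $S$ is a Markov kernel that maps $\cN(\mu h,1+\theta)\otimes\cN(h,1)$ to $\cN(h,\omega)$, for all $h$ and all $\theta>-1$. A Markov kernel cannot increase Kullback--Leibler divergence. Comparing $h=1$ with $h=0$ shows that $\omega>0$ and $1/\omega\le1+\mu^2/(1+\theta)$. Letting $\theta\to\infty$ gives $\omega\ge1$.

\emph{Step 5: part (c).} Neither $\check\beta-\beta$ nor $\check\Sigma$ depends on $(\beta,\gamma_n)$. Assumptions 1--3 hold with $\lambda_U=\lambda_V=1$, $\tilde Q=\mu\sqrt mf_1$ and $\tilde\Gamma\overset p\to1$. By \eqref{rankone}, $f_1f_1'$ is a unit element of $\cH$, so \eqref{small} gives
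\[
(f_1'A)^2=\langle f_1f_1',\Pi(AA')\rangle=o_p(m).
\]
With Lemma \ref{lem:weights}, $\check\Gamma=(A'\tilde V+\mu\sqrt m\,f_1'A)/m\overset p\to1$. Theorem \ref{thm:main}(a) then forces $A'A/m\overset p\to1$, so $\Sigma_n=(A'A+\theta(f_1'A)^2)/m\overset p\to1$. Parts (b) and (c) of Theorem \ref{thm:main} complete the proof. \qed

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma \ref{lem:alg}}
(a) The map $C\mapsto MCM$ is an orthogonal projection whose range contains $\cH$, and transposition is an isometry that preserves $\cH$. This gives the identities. For block diagonal $D$,
\[
\langle\Pi(C),D\rangle=\langle\Pi(C),MDM\rangle=\langle C,MDM\rangle=\langle MCM,D\rangle .
\]

(b) These follow from the definition of $\Psi$, since $B_s=MB_sM$ and $\|B_s\|_F=1$.

(c) For vectors $a,\bar a,b,\bar b$,
\begin{equation}\label{bil}
b'\Psi(a\bar a')\bar b=\sum_s(b'B_sa)(\bar b'B_s\bar a)=\langle\Pi(ba'),\bar b\bar a'\rangle .
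\end{equation}
So $b'\Psi(aa')b=\|\Pi(ba')\|_F^2$. This is at most $\|a\|^2\|b\|^2$, and it is symmetric in $(a,b)$ by (a). Now sum over columns.

(d) The matrices $Me_ie_j'M$ with $i\sim j$ span $\cH$, have Gram matrix $\cM$, and have inner product $(MCM)_{ij}$ with $C$. The claim is the usual formula for the projection onto the span of a finite family. It gives $\check\Sigma_{jk}=\check u'\Pi(A_{\cdot j}A_{\cdot k}')\check u/m$, hence \eqref{quad} and, by (a), symmetry. Applied to \eqref{bil}, it gives \eqref{psi} for $C$ of rank one, and so for all $C$ by linearity. \qed

\subsection{Proof of Lemma \ref{lem:rec}}
(a) We have $I\preceq H_1\preceq H_2\preceq\cdots$ and $\|Z\|_F^2=d$. Hence $0\le p_t\le d$ and $\|Z_t\|_F^2\le d$. By Lemma \ref{lem:alg}(c), the matrix $C=H_t^{-1/2}\Psi(Z_tZ_t')H_t^{-1/2}$ satisfies $0\preceq C\preceq dI$, so $I-(I+C)^{-1}\succeq C/(d+1)$. Equivalently,
\[
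H_t^{-1}-H_{t+1}^{-1}\succeq H_t^{-1}\Psi(Z_tZ_t')H_t^{-1}/(d+1).
\]
Multiplying by $Z'$ and $Z$ and taking traces gives $p_t-p_{t+1}\ge\delta(Z_t)/(d+1)$. Each $t$ with $1\le t<J$ thus lowers $p_t$ by more than $\epsilon_n/(d+1)$, so there are at most $d(d+1)/\epsilon_n$ such $t$.

(b) Write $\psi=\tr(Y'(H_J-I)Y)$ and $q=\|Z-Y\|_F$. If $J=0$ then $\psi=0$, so let $J\ge1$. We prove three inequalities.

First, for $t\ge1$, Lemma \ref{lem:alg}(c) and $H_1\preceq H_t$ give
\[
\tr(Y'\Psi(Z_tZ_t')Y)=\tr(Z_t'\Psi(YY')Z_t)\le\zeta\tr(Z_t'H_tZ_t)=\zeta p_t\le d\zeta .
\]
Summing over $1\le t<J$ and adding the contribution of $H_1-I$,
\begin{equation}\label{i1}
\psi\le Jd\zeta .
\end{equation}

Second, $0\le\|H_J^{-1/2}Z-H_J^{1/2}Y\|_F^2=p_J-d+q^2+\psi$. With part (a),
\begin{equation}\label{i2}
(J-1)\epsilon_n\le(d+1)(d-p_J)\le2d(q^2+\psi).
\end{equation}

Third,
\begin{equation}\label{i3}
\epsilon_n\le36dq^2 .
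\end{equation}
This is clear if $q\ge1$. If $q<1$, then $\|Y\|_F\le2\sqrt d$, and
\[
\delta(Y)\le\zeta\tr(Y'H_1Y)\le\zeta(4d+\zeta)\le5d\zeta\le\epsilon_n/4 .
\]
Since $J\ge1$ we have $\delta(Z)>\epsilon_n$. As $\Pi$ is a contraction, the triangle inequality gives
\begin{align*}
\sqrt{\epsilon_n}<\sqrt{\delta(Z)}&\le\sqrt{\delta(Y)}+\Big(\sum_{j,k}\|Z_{\cdot j}Z_{\cdot k}'-Y_{\cdot j}Y_{\cdot k}'\|_F^2\Big)^{1/2}\\
&\le\tfrac12\sqrt{\epsilon_n}+q(\|Z\|_F+\|Y\|_F)\le\tfrac12\sqrt{\epsilon_n}+3\sqrt d\,q,
\end{align*}
which proves \eqref{i3}.

Adding \eqref{i2} and \eqref{i3} gives $J\epsilon_n\le d(38q^2+2\psi)$. By \eqref{i1},
\[
\psi\le(d^2\zeta/\epsilon_n)(38q^2+2\psi).
\]
Because $d^2\zeta/\epsilon_n\le1/40$, this implies $\psi\le q^2$. Substituting that bound on the right proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:mom}}
(a) The blocks $v_g$ are independent and centered given $\cW$, which gives the claims on $\Omega_v$. We may take $C$ symmetric, since symmetrizing does not increase $\|C\|_F$. The terms of
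\[
v'Cv=\sum_gv_g'C_{gg}v_g+2\sum_{g<g'}v_g'C_{gg'}v_{g'}
\]
are conditionally uncorrelated, and $\Var[v_g'C_{gg'}v_{g'}|\cW]\le\mathcal C_V^2\|C_{gg'}\|_F^2$ for all $g\le g'$. Summing gives the variance bound.

(b) Assumption 1 implies that the $U_g$ are independent given $\cF$. Jensen's inequality gives $\|\Omega\|\le\mathcal C_U$. The argument in (a) applies again, because $\E[(b_g'U_g)^4|\cF]\le\mathcal C_U^2\|b_gb_g'\|_F^2$.

(c) Since $\E[\hat\Gamma|\cW]=\E[\tilde\Gamma|\cW]+\tilde Q'\tilde Q/m$, the upper bounds follow from Assumption 3(i). As $L\ge m$, we have $\lambda_V/\sqrt m\le\lambda_V\eta_n=o_p(1)$. By (a) with $C=M$, $\Var[c'\tilde\Gamma c|\cW]\le2\mathcal C_V^2/m=o_p(1)$. Hence $\tilde\Gamma=\E[\tilde\Gamma|\cW]+o_p(1)$ and $\tilde\Gamma^{-1}=O_p(1)$. Also $\E[\|\tilde Q'v\|^2|\cW]\le\mathcal C_V\|\tilde Q\|_F^2=o_p(m^2)$, so $\tilde V'\tilde Q=o_p(m)$. Therefore $\hat\Gamma\succeq\tilde\Gamma-o_p(1)I_d$ and $\hat\Gamma^{-1}=O_p(1)$. \qed

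\subsection{Proof of Lemma \ref{lem:key}}
By Lemma \ref{lem:alg}(b) we may replace $\tilde V$ by $V$. Both expressions are sums over the $d$ columns of $V$, so it suffices to treat one column $v$.

The conditional mean of $\Psi(vv')$ is $\Psi(\Omega_v)\preceq\mathcal C_V\Psi(I)\preceq\mathcal C_V\sqrt L\,H_1$. The $(i,k)$ entry of $\Psi(vv')$ is $v'C^{ik}v$, where $C^{ik}_{jl}=\sum_s(B_s)_{ij}(B_s)_{kl}$. Summing first over $(i,j)$ and over $(k,l)$,
\[
\sum_{i,k}\|C^{ik}\|_F^2=\sum_{i,j,k,l}\Big(\sum_s(B_s)_{ij}(B_s)_{kl}\Big)^2=\sum_{s,s'}\langle B_s,B_{s'}\rangle^2=\ell\le L .
\]
Lemma \ref{lem:mom}(a) now gives $\E[\|\Psi(vv')-\Psi(\Omega_v)\|_F^2\,|\cW]\le2\mathcal C_V^2L$. Since $I\preceq H_1$,
\[
\Psi(vv')\preceq\big(\mathcal C_V\sqrt L+\|\Psi(vv')-\Psi(\Omega_v)\|_F\big)H_1,
\]
and the factor in parentheses is $O_p(\lambda_V\sqrt L)$. Finally, $v'(H_1-I)v\ge0$ has conditional mean at most $\mathcal C_V\tr\Psi(I)/\sqrt L\le\mathcal C_V\sqrt L$. \qed

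\subsection{Proof of Lemma \ref{lem:weights}}
Let $N=(\hat V'\hat V)^{-1/2}$ and $Y=\tilde VN$, so that $Z-Y=\tilde QN$ and $YY'\preceq\|N\|^2\tilde V\tilde V'$. By Lemma \ref{lem:key}, $Y$ satisfies the two inequalities in Lemma \ref{lem:rec}(b) with
\[
\zeta=\|N\|^2\xi_n=O_p(\lambda_V\eta_n)=o_p(\epsilon_n).
\]
In particular $\zeta\le\epsilon_n/(40d^2)$ w.p.a.1. Put $D=(I-H_J^{-1})\tilde V$. Since $(1-1/x)^2\le x-1$ for $x\ge1$, we have $(I-H_J^{-1})^2\preceq H_J-I$. Hence, w.p.a.1,
\[
\|D\|_F^2\le\|N^{-1}\|^2\tr(Y'(H_J-I)Y)\le40d^2\frac{\zeta}{\epsilon_n}\|\hat\Gamma\|\,\|\hat\Gamma^{-1}\|\,\|\tilde Q\|_F^2=o_p(1)\,\|\tilde Q\|_F^2 .
\]
The identity $A-\tilde V=H_J^{-1}\tilde Q-D$ now gives $\|A-\tilde V\|_F\le2\|\tilde Q\|_F$ w.p.a.1. By Lemma \ref{lem:mom}(c),
\[
\tilde V'A=(\tilde V-D)'\hat V=\tilde V'\tilde V+\tilde V'\tilde Q-D'\hat V=\tilde V'\tilde V+o_p(m).
\]
For \eqref{small}, write $Ac=Z_Jb$ with $b=N^{-1}c$. By Cauchy--Schwarz, $\|\Pi(Z_Jbb'Z_J')\|_F\le\|b\|^2\sqrt{\delta(Z_J)}$. Here $\|b\|^2=m\,c'\hat\Gamma c$ and $\delta(Z_J)\le\epsilon_n$. \qed

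\subsection{Proof of Lemma \ref{lem:bias}}
Let $v=Vc$ and $\tilde v=Mv$, and write $a=\tilde v+a^\circ$. By Lemma \ref{lem:weights}, $\|a^\circ\|\le2\|\tilde Q\|_F$ w.p.a.1. The first claim follows from $a'\tilde r=v'\tilde r+(a^\circ)'\tilde r$ and $\E[(v'\tilde r)^2|\cW]\le\mathcal C_V\|\tilde r\|^2$.

For the second claim, $\Pi(\tilde v\tilde v')=\Pi(vv')$, so
\[
m\|B\tilde r\|\le\|\Pi(vv')\tilde r\|+\|a^\circ\|(\|a\|+\|\tilde v\|)\|\tilde r\| .
\]
The last term is $O_p(m\tau_n)$. The vector $\Pi(vv')\tilde r$ has conditional mean $M\Omega_vM\tilde r$, and its $i$th entry is $v'\Pi(e_i\tilde r')v$. Moreover,
\[
\sum_i\|\Pi(e_i\tilde r')\|_F^2\le\sum_i\|Me_i\|^2\|\tilde r\|^2=m\|\tilde r\|^2 .
\]
Lemma \ref{lem:mom}(a) gives $\E[\|\Pi(vv')\tilde r\|^2|\cW]\le(1+2m)\mathcal C_V^2\|\tilde r\|^2$, so the first term is $O_p(m\tau_n)$ too.

For the third claim, let $C=\Pi(\tilde r\tilde r')$. This matrix is symmetric and $\cW$-measurable, with $\|C\|_F\le\|\tilde r\|^2$. Since $\Pi$ is self-adjoint,
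\[
m\,\tilde r'B\tilde r=a'Ca=v'Cv+2(a^\circ)'Cv+(a^\circ)'Ca^\circ .
\]
By Lemmas \ref{lem:alg}(a) and \ref{lem:mom}(a), $v'Cv$ has conditional mean $\tilde r'\Omega_v\tilde r\in[0,\mathcal C_V\|\tilde r\|^2]$ and conditional variance at most $2\mathcal C_V^2\|\tilde r\|^4$. Also $\E[\|Cv\|^2|\cW]\le\mathcal C_V\|\tilde r\|^4$. The right side is therefore
\[
O_p\big((\lambda_V+\sqrt{\lambda_V}\,\|\tilde Q\|_F+\|\tilde Q\|_F^2)\|\tilde r\|^2\big)=O_p(m\tau_n^2),
\]
as required. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Anatolyev, S. and C. F. Ng (2026). Many covariate and cluster robust estimation and inference.

Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113, 1350--1361.

Chen, Y. (2026). Robust variance estimation in linear regression: A projection-geometry perspective. arXiv:2609.01804.

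D'Adamo, R. (2018). Cluster-robust standard errors for linear regression models with many controls. arXiv:1806.07314.

Diakonikolas, I., G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart (2019). Robust estimators in high dimensions without the computational intractability. \emph{SIAM Journal on Computing} 48, 742--864.

Frieze, A. and R. Kannan (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19, 175--220.

Hansen, B. E. (2025). Jackknife standard errors for clustered regression. Manuscript, University of Wisconsin.

Hartley, H. O., J. N. K. Rao and G. Kiefer (1969). Variance estimation with one unit per stratum. \emph{Journal of the American Statistical Association} 64, 841--851.

Hopkins, S. B., J. Shi and D. Steurer (2015). Tensor principal component analysis via sum-of-squares proofs. arXiv:1507.03269.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} 15, 2869--2909.

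Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. \emph{Journal of the American Statistical Association} 117, 887--896.

Kline, P., R. Saggio and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

Koles\'ar, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Liang, K.-Y. and S. L. Zeger (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{Journal of the American Statistical Association} 65, 161--172.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

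Verdier, V. (2020). Estimation and inference for linear models with two-way fixed effects and sparsely matched data. \emph{Review of Economics and Statistics} 102, 1--16.

\endgroup
\end{document}
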